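# Runtime Analysis of a Hill Climber Adjusted with Q-learning by Counting Moves

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of a theorem of Buzdalov, Buzdalova and Shalyto. The theorem concerns Random Mutation Hill Climber in which greedy Q-learning chooses between OneMax and its obstructive opposite. Started from the all-zero string of length $N$ with a zero Q-table, this algorithm finds the optimum in $\Theta(N\log N)$ expected fitness evaluations. We observe that the Q-table simply counts the moves made out of each state. It follows that each state is left upwards once or twice, and linearity of expectation gives both bounds. No Markov chain is constructed and no recurrence is solved. A few more lines give the exact expectation $(2N+1)H_N-N$, where $H_N$ is the $N$-th harmonic number. The results also hold for the textbook form of the Q-learning update.**

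## I. Introduction

The EA + RL method [2] lets a reinforcement learning (RL) agent decide which fitness function an evolutionary algorithm (EA) uses in each generation. Its first runtime analysis is due to Buzdalov, Buzdalova and Shalyto [1]. They showed that a hill climber controlled by greedy Q-learning solves OneMax in $\Theta(N\log N)$ expected evaluations, even when the only auxiliary function points away from the optimum.

This paper gives a simpler proof of that theorem for the same algorithm and the same range of parameters. The proof is self-contained. It also recovers the sharper facts obtained inside the original proof, namely the exact expected runtime and the factor-two comparison with the ordinary hill climber.

Later theoretical work on EA + RL treats other settings: the $(1+1)$ EA [3], $\varepsilon$-greedy exploration [4], non-stationary objectives [5] and Jump functions [6], [7]. For the theorem considered here, the only earlier proof known to us is the original one.

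## II. Previous Results and Motivation

In this section we recall the original proof, credit the ideas that we reuse, and explain what is simplified.

### A. Original Proof

The proof in [1] has four stages.

1. A case analysis gives the Learning Lemma: after leaving a state once, the agent always chooses the target function there.
2. The process is encoded as a Markov chain with three groups of vertices, for first visits, mistakes and recoveries.
3. The loops of this chain are contracted by solving first-step equations.
4. Further equations are solved on the contracted chain, and the resulting sum is compared with the runtime of the ordinary hill climber.

### B. Related Techniques

Summing the time spent on each fitness value is the idea of the fitness level method [8], [9], which in its usual form requires that fitness never decreases.

The closest idea to ours is to bound the number of visits to each state. Bendahi, Fradin and Lerasle [7, Lemma 10] show that their variant of EA + RL visits each inner state on the slope of a Jump function at most five times, and they deduce an upper bound for that phase. They credit the approach to Antipov and Buzdalova [6].

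We also use two standard devices. One is the alternation of upward and downward crossings of an edge. The other is the summation over time that underlies Wald's identity.

### C. Motivation

The chain in [1] is needed because the quantity computed there is the time to get from one best-so-far fitness value to the next. During that time the algorithm may fall and recover, so its route and the agent's memory have to be tracked.

We compute the total time spent in one state during the whole run. The order of events then plays no role, and it is enough to know how often the state is left upwards. This one count replaces stages 2–4, and it gives the lower bound as well as the upper one. The case analysis of stage 1 is replaced by an explicit formula for the Q-table.

## III. Model Problem and Algorithm

This section restates the setting of [1].

### A. Modified OneMax Problem

Individuals are bit strings of length $N$. The target function $f_1$ counts the ones, and the obstructive function $f_0=N-f_1$ counts the zeros. The problem is solved when $f_1=N$.

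### B. RMHC + Q-learning Algorithm

Algorithm 1 is Random Mutation Hill Climber (RMHC) controlled by greedy Q-learning. The *state* is the number of ones in the current individual.

**Algorithm 1** RMHC + Q-learning, with parameters $\alpha,\gamma\in(0,1)$

```
X ← the string of N zeros
Q(s,j) ← 0 for all states s and j ∈ {0,1}
while f₁(X) < N do
    s ← f₁(X)
    Y ← X with one uniformly random bit flipped
    I ← the j maximizing Q(s,j); a tie is broken by a fair coin
    if f_I(Y) ≥ f_I(X) then X ← Y
    r ← f₁(X) − s
    Q(s,I) ← (1−α)·Q(s,I) + α·(γ·r + max_j Q(s,j))
end while
```

The update is the one printed in [1]. The textbook update is treated in Section V.

The runtime $T$ is the number of iterations. As in [1], each iteration is charged one fitness evaluation. Charging every call in the pseudocode separately would change only a constant factor.

An iteration *in state $s$* is one that starts with $f_1(X)=s$. It is an *up-move* if $r=1$, a *down-move* if $r=-1$, and a *rejection* if $r=0$. Only $f_1$ accepts up-moves, and only $f_0$ accepts down-moves. We write $H_N=1+\frac12+\dots+\frac1N$.

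## IV. Main Result

**Theorem 1.** *For all $\alpha,\gamma\in(0,1)$, Algorithm 1 solves the modified OneMax problem in $\Theta(N\log N)$ expected fitness evaluations. More precisely, for every $N\ge1$,*

$$E[T]=(2N+1)H_N-N.$$

*Proof:* We first read off the Q-table, then count the up-moves, and then convert this count into time. These three steps prove the theorem as stated in [1]. The last subsection adds the exact value.

### A. Learning Lemma

The second sentence of the following lemma contains the Learning Lemma of [1].

**Lemma 1.** *If $u$ up-moves and $d$ down-moves have been made from state $s$ so far, then $Q(s,1)=\alpha\gamma u$ and $Q(s,0)=-\alpha\gamma d$. Hence in state $s$ the coin is used up to and including the first move out of $s$, and $f_1$ is chosen ever after.*

*Proof:* The choice is greedy, so $\max_jQ(s,j)=Q(s,I)$, and the update just adds $\alpha\gamma r$ to $Q(s,I)$. Up-moves have $I=1$ and down-moves have $I=0$, which gives the formulas. The difference $Q(s,1)-Q(s,0)=\alpha\gamma(u+d)$ is zero before the first move and positive after it. ■

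### B. Counting Moves

For $0\le s<N$, let $T_s$, $U_s$ and $D_s$ be the numbers of iterations, up-moves and down-moves in state $s$ during the whole run. Put $D_N=0$.

By Lemma 1, only the first move out of a state can go down, so $D_s\le1$. The moves $s\to s+1$ and $s+1\to s$ alternate, starting with the former. Hence $U_s\le2$ in every run, and in a run that terminates

$$U_s=1+D_{s+1}. \tag{1}$$

### C. Runtime Analysis

In state $s$ the mutation flips a zero with probability $p_s=(N-s)/N$. So, given any history, an iteration in state $s$ is an up-move with probability $p_s/2$ if the coin is used, and with probability $p_s$ otherwise. Thus, for every $t$,

$$\tfrac12\,p_s\Pr[\text{iteration $t$ is in state $s$}]\le\Pr[\text{iteration $t$ is an up-move from $s$}]\le p_s\Pr[\text{iteration $t$ is in state $s$}].$$

Summing these nonnegative terms over $t$ gives

$$\tfrac12\,p_s\,E[T_s]\le E[U_s]\le p_s\,E[T_s]. \tag{2}$$

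Since $U_s\le2$, we get $E[T_s]\le4/p_s$ for every $s$. In particular, the run terminates almost surely. Then $U_s\ge1$ by Eq. 1, so $E[T_s]\ge1/p_s$. As $T=\sum_sT_s$ and $\sum_s1/p_s=NH_N$,

$$NH_N\le E[T]\le4NH_N.$$

This proves that $E[T]=\Theta(N\log N)$.

### D. Exact Value

Let $C_s$ be the number of iterations in state $s$ that use the coin. Whichever bit is flipped, exactly one of the two functions accepts the result. So such an iteration is a move with probability $1/2$, and a down-move with probability $s/(2N)$.

Almost surely every state $s<N$ is left, so by Lemma 1 exactly one of these $C_s$ iterations is a move. Summing over $t$ as for Eq. 2, we obtain

$$1=\tfrac12E[C_s],\qquad E[D_s]=\frac{s}{2N}E[C_s],\qquad E[U_s]=p_s\left(E[T_s]-\tfrac12E[C_s]\right).$$

Hence $E[D_s]=s/N$ and $E[T_s]=1+E[U_s]/p_s$ for $s<N$. For $s\le N-2$, Eq. 1 now gives

$$E[T_s]=1+\frac{N+s+1}{N-s}=\frac{2N+1}{N-s}.$$

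For $s=N-1$ we have $U_s=1$, so $E[T_s]=N+1$, which is $N$ less than the formula above. Summing over $s$ yields $E[T]=(2N+1)H_N-N$. ■

*Remark.* The exact value is a closed form of the sum in [1, Eq. 2]:

$$\sum_{i=0}^{N-1}\left(2+\frac{i}{N-i+1}+\frac{i}{N-i}\right)=\sum_{i=0}^{N-1}\left(\frac{N+1}{N-i+1}+\frac{N}{N-i}\right)=(2N+1)H_N-N.$$

Ordinary RMHC has expected runtime $\sum_s1/p_s=NH_N$. For $N\ge2$ we have $1<H_N<N$, so $NH_N<E[T]<2NH_N$. This is the comparison made in [1].

## V. On the Textbook Form of Q-learning

The update in Algorithm 1 takes the maximum in the old state. The textbook rule [10] takes it in the new state and places the discount factor differently:

$$Q(s,I)\leftarrow(1-\alpha)Q(s,I)+\alpha\left(r+\gamma\max_jQ(s+r,j)\right), \tag{3}$$

where $Q(N,0)=Q(N,1)=0$. This section is not needed for Theorem 1. It shows that the counting argument works for either rule.

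**Proposition 1.** *Theorem 1 remains true if Algorithm 1 uses the update in Eq. 3.*

*Proof:* Sections IV-B to IV-D use only the second sentence of Lemma 1. It therefore suffices to prove the following invariant by induction over iterations: row $s$ of $Q$ is zero until $s$ is first left, and afterwards it is nonzero with $Q(s,0)\le0\le Q(s,1)$. An iteration in state $s$ changes only row $s$.

Suppose that $s$ has been left before. Then $f_1$ is chosen, so $r\ge0$. All row maxima are nonnegative, so the new $Q(s,1)$ is at least $1-\alpha$ times the old one, and the invariant persists.

Suppose that $s$ has never been left. Then rows $s$ and $s+1$ are zero. A rejection keeps row $s$ zero, and an up-move sets $Q(s,1)=\alpha>0$. A down-move sets $Q(s,0)=\alpha(-1+\gamma Q(s-1,1))$, so it remains to find $Q(s-1,1)$.

Exactly one up-move from $s-1$ has been made, and it was the latest iteration in that state. All earlier updates of $Q(s-1,1)$ were rejections. Each of them multiplied this entry by $1-\alpha+\alpha\gamma$ and so kept it zero. The up-move then set it to $\alpha$. Thus the down-move gives $Q(s,0)=\alpha(\alpha\gamma-1)<0$, as required. ■

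## VI. Conclusion

We reproved the $\Theta(N\log N)$ bound of [1] for RMHC with greedy Q-learning on the modified OneMax problem. Each state is left upwards once or twice, and each iteration in state $s$ does so with probability between $p_s/2$ and $p_s$. The same count gives the exact expected runtime $(2N+1)H_N-N$ from the all-zero string, under either form of the update.

The argument uses one-bit mutation, which makes the moves between neighbouring states alternate, and greedy selection, which allows at most one down-move per state. It does not cover the settings of [3] and [4], where one of these assumptions is dropped.

## References

[1] M. Buzdalov, A. Buzdalova, and A. Shalyto, "A first step towards the runtime analysis of evolutionary algorithm adjusted with reinforcement learning," in *12th International Conference on Machine Learning and Applications (ICMLA)*. IEEE, 2013, doi:10.1109/ICMLA.2013.42.

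[2] A. Buzdalova and M. Buzdalov, "Increasing efficiency of evolutionary algorithms by choosing between auxiliary fitness functions with reinforcement learning," in *ICMLA*, vol. 1. IEEE, 2012, pp. 150–155.

[3] D. Antipov, M. Buzdalov, and B. Doerr, "Runtime analysis of (1+1) evolutionary algorithm controlled with Q-learning using greedy exploration strategy on OneMax+ZeroMax problem," in *Evolutionary Computation in Combinatorial Optimization (EvoCOP)*. Springer, 2015.

[4] M. Buzdalov and A. Buzdalova, "Analysis of Q-learning with random exploration for selection of auxiliary objectives in random local search," in *IEEE Congress on Evolutionary Computation*, 2015, doi:10.1109/CEC.2015.7257102.

[5] I. Petrova and A. Buzdalova, "Reinforcement learning based dynamic selection of auxiliary objectives with preserving of the best found solution," arXiv:1704.07187, 2017.

[6] D. Antipov and A. Buzdalova, "Runtime analysis of random local search on Jump function with reinforcement based selection of auxiliary objectives," in *IEEE Congress on Evolutionary Computation*, 2017.

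[7] A. Bendahi, A. Fradin, and M. Lerasle, "Unlearning works better than you think: Local reinforcement-based selection of auxiliary objectives," in *Genetic and Evolutionary Computation Conference (GECCO)*. ACM, 2025, arXiv:2504.14418.

[8] I. Wegener, "Theoretical aspects of evolutionary algorithms," in *Automata, Languages and Programming (ICALP)*. Springer, 2001, pp. 64–78.

[9] B. Doerr and T. Kötzing, "Lower bounds from fitness levels made easy," arXiv:2104.03372, 2021.

[10] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. MIT Press, 1998.
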